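# A short proof of the regret bound for MCMC-BO by pairwise comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization in high dimension often adjusts a candidate point before evaluating it. MCMC-BO does this with Metropolis-type transitions, and its main theorem asserts regret $\tilde O(\gamma_T\sqrt{dT})$ when it is run with Gaussian process Thompson sampling (GP-TS). We give a short, self-contained proof for every fixed choice of its two hyper-parameters. One application of Markov's inequality replaces the analysis of saturated arms, and one bound on the acceptance probability replaces the ergodic theory. We also show that the bound is false if the query comes from the stationary distribution of the chain, as the original argument assumes.

## Introduction

Sequential optimization of an unknown function from noisy evaluations is a basic problem in machine learning. GP-TS approaches it by drawing a function from a Gaussian process (GP) posterior and evaluating its maximizer on a finite set. MCMC-BO (Anonymous n.d.; see also Yi et al. 2024) passes the candidate point through $N$ Markov transitions before evaluating it. Theorem 4 of that paper states that, running GP-TS on suitable decision sets, MCMC-BO has regret $\tilde O(\gamma_T\sqrt{dT})$ with high probability.

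The original argument establishes ergodicity of the chain, divides the domain into three groups, and estimates their stationary masses. It then refers to five lemmas of Chowdhury and Gopalan (2017).

The theorem can therefore be read in two ways. In the first, which follows its wording and Algorithm 2 of the source, GP-TS supplies the starting point and the number and size of the transitions are fixed inputs. In the second, which follows its proof, the chain runs until it forgets its starting point. We prove the first and disprove the second. In particular, our guarantee does not dispense with the GP-TS draw.

**Contributions.** 1) We bound the regret of a GP-TS draw in a few lines, without classifying arms, truncating the sample or introducing a second sample. 2) We deduce the regret bound of MCMC-BO with explicit constants, proving the confidence and variance bounds along the way. 3) We show that the stationary reading is false and that the constant must grow exponentially with $N$. These counterexamples play no part in the proof of the regret bound.

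## Related Work

The standard frequentist analysis of GP-TS (Chowdhury and Gopalan 2017) follows Agrawal and Goyal (2013). It divides the arms into saturated and unsaturated ones, shows that an unsaturated arm is played with constant probability, and compares with the least uncertain such arm. Recent work keeps this structure (Roy et al. 2026).

A second line of research, the closest to ours, works directly with the probability that the sampled maximum is optimistic. Abeille and Lazaric (2017) and Janz, Litvak, and Szepesvári (2024) split the regret in two, confine the sample to an ellipsoid, and compare it with an independent sample conditioned on optimism. Russo (2019) combines an independent sample with Markov's inequality. We borrow this use of Markov's inequality, but apply it to the sampled gap of each fixed arm. This removes both the splitting and the second sample.

The other ingredients also have precedents. Our averaging step is familiar from Bayesian analyses (Russo and Van Roy 2014; Baek and Farias 2020), and anti-concentration of differences is used for dueling bandits (Verma et al. 2024). The confidence bound is due to Abbasi-Yadkori (2012), and we prove it with the GP mixture of Chowdhury and Gopalan (2017). The variance sum combines the determinant identity of Srinivas et al. (2009) with a standard supermartingale argument (cf. Kirschner and Krause 2018).

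Other works change the sampling rule. Kitamura, Liu, and Szepesvári (2026) obtain a UCB-style proof by taking absolute perturbations. Gopalan (2026) freezes the sampling mean and exploits the sampled gap of the optimal arm. Phan, Abbasi-Yadkori, and Domke (2019) show that approximate Thompson sampling can fail through under-exploration, which is also the mechanism of our counterexamples.

## Methods

Let $D\subset[0,r]^d$ be compact and convex. Let $k$ be a continuous kernel on $D$, normalized as in Chowdhury and Gopalan (2017) so that $k(x,x)\le1$. The objective $f$ lies in the RKHS $H_k$ and satisfies $\|f\|_k\le B$, so $|f|\le B$.

As in the source's analysis, each round makes one query $x_t$ and observes $y_t=f(x_t)+\varepsilon_t$. The noise is $R$-sub-Gaussian given everything that precedes it, and $B,R>0$. With $x^*$ a maximizer of $f$, put
$$r_t=f(x^*)-f(x_t),\qquad R_T=\sum_{t\le T}r_t .$$

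### Gaussian Process

Fix $\lambda\in[1,3]$, which includes the source's choice $1+2/T$. Write $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$. The posterior mean and covariance are
$$\mu_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},$$
$$k_t(x,x')=k(x,x')-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(x').$$
The standard deviations of a value and of a difference are given by
$$\sigma_t(x)^2=k_t(x,x),\qquad s_t(x,x')^2=k_t(x,x)+k_t(x',x')-2k_t(x,x').$$
Thus $\sigma_t\le1$ and $s_t(x,x')\le\sigma_t(x)+\sigma_t(x')$. The maximum information gain is $\gamma_t=\max_{x_1,\dots,x_t}\frac12\ln\det(I+K_t/\lambda)$.

### Thompson Sampling

Fix $\delta\in(0,1)$. GP-TS samples from $\mathrm{GP}(\mu_{t-1},v_t^2k_{t-1})$, where
$$v_t=B+R\sqrt{2(\gamma_{t-1}+1+\ln(2/\delta))}.$$
The decision sets $D_t\subset D$ are those of the source. With $L$ the smoothness constant of the kernel, they are chosen so that
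$$|D_t|\le n_t:=\lceil BLrdt^2\rceil^d,\qquad \max_{D_t}f\ge f(x^*)-1/t^2. \tag{1}$$
We use no other property of these sets.

### Markov Chain Monte Carlo Method

For $g\sim\mathrm{GP}(\mu_{t-1},v_t^2k_{t-1})$, MCMC-BO accepts a move from $x$ to $x'$ with probability
$$\alpha(x,x')=\min\left\{1,\frac{\mathbb P(g(x')\ge g(x))}{\mathbb P(g(x)\ge g(x'))}\right\}.$$
This equals $1$ when $\mu_{t-1}(x')\ge\mu_{t-1}(x)$. Otherwise, with $\Phi$ the standard normal distribution function,
$$\alpha(x,x')=\frac{\Phi(-z)}{\Phi(z)}\le2\Phi(-z)\le e^{-z^2/2},\qquad z=\frac{\mu_{t-1}(x)-\mu_{t-1}(x')}{v_t\,s_{t-1}(x,x')}\in(0,\infty]. \tag{2}$$

The source does not specify what happens to a proposal outside $D$. We reject it, as Metropolis–Hastings does for any target supported on $D$. The proof uses this convention.

**Algorithm 1: Round $t$ of MCMC-BO with GP-TS**

*Input:* transition number $N\ge0$ and transition noise $\tau>0$.

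1. Draw $g\sim\mathrm{GP}(\mu_{t-1},v_t^2k_{t-1})$ on $D_t$, and let $X_0$ maximize $g$.
2. For $j=1,\dots,N$, draw $Y_j\sim\mathcal N(X_{j-1},\tau^2I)$ and $u_j\sim\mathrm{Unif}[0,1]$. Set $X_j=Y_j$ if $Y_j\in D$ and $u_j<\alpha(X_{j-1},Y_j)$. Otherwise set $X_j=X_{j-1}$.
3. Query $x_t=X_N$.

## Theoretical Analysis

The analysis rests on three observations. The regret of $X_0$ is controlled by the uncertainty at $X_0$. The loss in a transition is controlled by the uncertainty at its two ends. Finally, every visited point has a chance of being queried. The proofs are in Appendix A.

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, and write $\|W\|_t=(\mathbb E_tW^2)^{1/2}$.

**Definition 1.** *Let $E(t)$ be the event, determined by the first $t-1$ rounds, that for all $x,x'\in D$,*
$$f(x)-f(x')\le\mu_{t-1}(x)-\mu_{t-1}(x')+v_t\,s_{t-1}(x,x').$$

**Lemma 1.** *With probability at least $1-\delta/2$, $E(t)$ holds for all $t$.*

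**Lemma 2.** *On $E(t)$,*
$$\mathbb E_t\Big[\max_{D_t}f-f(X_0)\Big]\le13\,v_t\sqrt{\ln(2n_t)}\;\|\sigma_{t-1}(X_0)\|_t .$$

**Lemma 3.** *On $E(t)$, for $1\le j\le N$,*
$$\mathbb E_t[f(X_{j-1})-f(X_j)]\le\tfrac52\,v_t\big(\|\sigma_{t-1}(X_{j-1})\|_t+\|\sigma_{t-1}(X_j)\|_t\big).$$

Adding these bounds and summing over rounds gives the main theorem.

**Theorem 1.** *Let $\rho=\Phi(-r/\tau)^N$ and $\ell=\ln(4/\delta)$. For each $T$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le2+B\sqrt{2T\ell}+\frac{v_T}{\sqrt\rho}\Big(13\sqrt{\ln(2n_T)}+5N\Big)\sqrt{T(8\gamma_T+4\ell)}. \tag{3}$$
*In particular,*
$$R_T=O\Big(\big(\gamma_T+\ln(2/\delta)\big)\sqrt{dT\ln(2+BLrdT)}\Big)=\tilde O\big(\gamma_T\sqrt{dT}\big),$$
*where the constant in $O(\cdot)$ depends only on $B$, $R$, $N$ and $r/\tau$.*

For $N=0$ we have $\rho=1$, and this is the GP-TS bound of Chowdhury and Gopalan (2017).

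The source prints $z$ with denominator $s_{t-1}^2$ in place of $v_ts_{t-1}$. Both $s_{t-1}^2$ and the unscaled $s_{t-1}$ are at most $2s_{t-1}$. The proof therefore covers either variant, with $\max(v_T,2)$ in place of $v_T$ in (3).

The factor $\rho^{-1/2}$ does not depend on $d$, $T$ or the kernel, but it is very large for long chains or small steps. If one queries a uniformly random member of $X_0,\dots,X_N$, then (3) holds with $\rho=1/(N+1)$, for any symmetric proposal. For the unmodified algorithm, exponential growth is unavoidable.

**Proposition 1.** *For $r=1$ and any fixed $\tau$, the factor $\rho^{-1/2}$ in (3) cannot be replaced by $e^{o(N)}$.*

The last result rules out the stationary reading, even with constants that depend on the kernel and on $f$.

**Theorem 2.** *On $D=[0,1]^4$ there are a kernel with $k(x,x)\le1$, $L<\infty$ and $\gamma_T=O(\ln^2T)$, a function with $\|f\|_k\le1$, and horizons $T_j\to\infty$ with the following property. Suppose that observations are noiseless and that each query up to time $T_j$ is obtained*

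*(a) from a stationary distribution of the chain, or*

*(b) by any number of transitions from a uniformly distributed point, or*

*(c) by at least $T_j^{1/3}$ transitions from any starting point.*

*Then $\mathbb P\big(R_{T_j}\ge T_j^{2/3}/\ln T_j\big)\to1$. This holds for Gaussian proposals on $D$. It also holds for the uniform proposals of the source's analysis, with $D_t$ the grid of cell midpoints.*

Both negative results are proved in Appendix B.

## Conclusion and Future Work

The regret bound of MCMC-BO follows from comparing two points at a time. The GP-TS draw provides the exploration, and a fixed number of transitions changes the bound by a constant factor. A chain that runs to stationarity can lose that exploration. It would be useful to find a pairwise acceptance rule whose stationary distribution explores enough by itself, since this would remove the cost of the GP-TS draw.

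## References

Abbasi-Yadkori, Y. 2012. *Online learning for linearly parametrized control problems*. PhD thesis, University of Alberta.

Abeille, M.; and Lazaric, A. 2017. Linear Thompson sampling revisited. arXiv:1611.06534.

Agrawal, S.; and Goyal, N. 2013. Thompson sampling for contextual bandits with linear payoffs. In *ICML*.

Anonymous. n.d. Improving sample efficiency of high dimensional Bayesian optimization with MCMC on approximated posterior ratio. Manuscript.

Baek, J.; and Farias, V. F. 2020. TS-UCB: Improving on Thompson sampling with little to no additional computation. arXiv:2006.06372.

Chowdhury, S. R.; and Gopalan, A. 2017. On kernelized multi-armed bandits. In *ICML*, 844–853.

Gopalan, A. 2026. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

Janz, D.; Litvak, A. E.; and Szepesvári, C. 2024. Ensemble sampling for linear bandits: small ensembles suffice. In *NeurIPS*.

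Kirschner, J.; and Krause, A. 2018. Information directed sampling and bandits with heteroscedastic noise. In *COLT*.

Kitamura, T.; Liu, S.; and Szepesvári, C. 2026. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616.

Phan, M.; Abbasi-Yadkori, Y.; and Domke, J. 2019. Thompson sampling with approximate inference. arXiv:1908.04970.

Roy, S.; Jaiswal, P.; Bhattacharya, A.; Pati, D.; and Mallick, B. K. 2026. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472.

Russo, D. 2019. Worst-case regret bounds for exploration via randomized value functions. arXiv:1906.02870.

Russo, D.; and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4): 1221–1243.

Srinivas, N.; Krause, A.; Kakade, S. M.; and Seeger, M. 2009. Gaussian process optimization in the bandit setting: No regret and experimental design. arXiv:0912.3995.

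Verma, A.; Dai, Z.; Lin, X.; Jaillet, P.; and Low, B. K. H. 2024. Neural dueling bandits: Preference-based optimization with human feedback. arXiv:2407.17112.

Yi, Z.; Wei, Y.; Cheng, C. X.; He, K.; and Sui, Y. 2024. Improving sample efficiency of high dimensional Bayesian optimization with MCMC. arXiv:2401.02650.

## Appendix A Theoretical Analysis

We use two classical martingale inequalities.

- *Ville.* A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge a)\le1/a$ for $a>0$.
- *Azuma–Hoeffding.* If $r_t\in[0,b]$ is adapted, then $\sum_{t\le T}(r_t-\mathbb E_tr_t)\le b\sqrt{T\ell/2}$ with probability at least $1-e^{-\ell}$.

**Proof of Lemma 1.** Define $U:H_k\to\mathbb R^t$ by $Uh=(h(x_i))_{i\le t}$, so that $UU^*=K_t$. Put $V=\lambda I+U^*U$ and $S=U^*\varepsilon_{1:t}$. The identity $V^{-1}U^*=U^*(K_t+\lambda I)^{-1}$ gives, for $h=k(x,\cdot)-k(x',\cdot)$,
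$$f-\mu_t=V^{-1}(\lambda f-S),\qquad s_t(x,x')^2=\lambda\langle h,V^{-1}h\rangle,$$
$$Q_t:=\langle S,V^{-1}S\rangle=\varepsilon_{1:t}^\top K_t(K_t+\lambda I)^{-1}\varepsilon_{1:t}.$$
Since $V\succeq\lambda I$ and $\lambda\ge1$, Cauchy–Schwarz yields
$$\langle f-\mu_t,h\rangle\le(B+\sqrt{Q_t})\,s_t(x,x').$$

To bound $Q_t$, let $G$ be a measurable version of $\mathrm{GP}(0,k/\lambda)$, independent of everything else. For fixed $G$, the process $\exp\sum_{i\le t}\big(\varepsilon_iG(x_i)/R-G(x_i)^2/2\big)$ is a supermartingale by sub-Gaussianity. So is its average over $G$, a Gaussian integral equal to
$$\det(I+K_t/\lambda)^{-1/2}\exp\big(Q_t/(2R^2)\big).$$
By Ville's inequality, with probability at least $1-\delta/2$ we have $Q_t\le2R^2(\gamma_t+\ln(2/\delta))$ for all $t$. Then $B+\sqrt{Q_t}\le v_{t+1}$. □

In the next two proofs we drop the time index from $\mu_{t-1}$, $\sigma_{t-1}$, $s_{t-1}$ and $v_t$.

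**Proof of Lemma 2.** Let $x^\circ$ maximize $f$ on $D_t$. Fix $x\in D_t$ and put $\Delta(x)=f(x^\circ)-f(x)\ge0$.

On $E(t)$, the number $\Delta(x)$ is at most one standard deviation above the mean of the Gaussian $g(x^\circ)-g(x)$. Hence the nonnegative variable $\max_{D_t}g-g(x)$ is at least $\Delta(x)$ with probability at least $\Phi(-1)$. Markov's inequality gives
$$\Phi(-1)\,\Delta(x)\le\mathbb E_t\Big[\max_{D_t}g\Big]-\mu(x)\qquad\text{for every }x\in D_t .$$
Average this over $x$ with respect to the law of $X_0$. Since $\max_{D_t}g=g(X_0)$,
$$\Phi(-1)\,\mathbb E_t\Delta(X_0)\le\mathbb E_t[g(X_0)-\mu(X_0)]\le v\,\|Z\|_t\,\|\sigma(X_0)\|_t ,$$
where $Z=\max_{D_t}|g-\mu|/(v\sigma)$, with $0/0=0$.

A standard normal $\xi$ has $\mathbb Ee^{\xi^2/4}=\sqrt2$. Jensen's inequality therefore gives $e^{\|Z\|_t^2/4}\le\mathbb E_te^{Z^2/4}\le\sqrt2\,n_t$, so $\|Z\|_t\le2\sqrt{\ln(2n_t)}$. Finally, $2/\Phi(-1)<13$. □

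**Proof of Lemma 3.** By (2), a move that lowers $\mu$ is accepted only if $z\le\sqrt{2\ln(1/u_j)}$. So in every case, including rejection,
$$\mu(X_{j-1})-\mu(X_j)\le v\,s(X_{j-1},X_j)\sqrt{2\ln(1/u_j)} .$$
On $E(t)$ it follows that
$$f(X_{j-1})-f(X_j)\le v\Big(1+\sqrt{2\ln(1/u_j)}\Big)\big(\sigma(X_{j-1})+\sigma(X_j)\big).$$
Apply Cauchy–Schwarz, using $\mathbb E\ln(1/u_j)=1$ and $1+\sqrt2<5/2$. □

**Proof of Theorem 1.** Put $w_t=\|\sigma_{t-1}(x_t)\|_t$. A proposal leaves $D$ whenever its first coordinate increases by more than $r$, which has probability $\Phi(-r/\tau)$. Given $X_j$, the chain therefore stays at $X_j$ until the end with probability at least $\rho$. Hence
$$\|\sigma_{t-1}(X_j)\|_t\le w_t/\sqrt\rho\qquad(0\le j\le N). \tag{4}$$
Adding (1), Lemma 2 and the $N$ instances of Lemma 3, we get on $E(t)$, for $t\le T$,
$$\mathbb E_tr_t\le\frac1{t^2}+\frac{v_T}{\sqrt\rho}\Big(13\sqrt{\ln(2n_T)}+5N\Big)w_t. \tag{5}$$

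It remains to sum the $w_t$. Let $P_t=\det(I+K_t/\lambda)$, with $P_0=1$. The Schur complement formula gives $P_t=P_{t-1}\big(1+\sigma_{t-1}(x_t)^2/\lambda\big)$. Since $(1+a/\lambda)^{-1}\le1-a/4$ for $a\in[0,1]$,
$$\mathbb E_t[P_{t-1}/P_t]\le1-w_t^2/4\le e^{-w_t^2/4}.$$
Thus $P_t^{-1}\exp\big(\frac14\sum_{i\le t}w_i^2\big)$ is a supermartingale. As $\ln P_T\le2\gamma_T$, Ville's inequality gives, with probability at least $1-\delta/4$,
$$\sum_{t\le T}w_t\le\Big(T\sum_{t\le T}w_t^2\Big)^{1/2}\le\sqrt{T(8\gamma_T+4\ell)}.$$

Since $r_t\in[0,2B]$, Azuma–Hoeffding gives $R_T\le\sum_{t\le T}\mathbb E_tr_t+B\sqrt{2T\ell}$ with probability at least $1-\delta/4$. On these two events and that of Lemma 1, summing (5) proves (3). □

If the query is $X_J$ for an independent uniform $J\in\{0,\dots,N\}$, then (4) is immediate with $\rho=1/(N+1)$. At most $N$ instances of Lemma 3 are added, so (5) and the rest of the proof are unchanged.

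## Appendix B Counterexamples

Let $\psi:[0,\infty)^d\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]^d$, and zero outside $[0,1]^d$. Let $\nu$ be the uniform distribution on the state space of the chain, which is $[0,1]^d$ or the grid. From any state, a proposal lands in a subset $S$ of the state space with probability between $c\,\nu(S)$ and $C\nu(S)$. The constants $0<c<1\le C$ depend only on $\tau$ and $d$. Observations are noiseless throughout.

**Proof of Proposition 1.** Take $d=1$, $\theta=(1-c)^N$ and $h=\theta/(CN)$. Let $f(x)=\psi(x/h)$ and $k(x,x')=f(x)f(x')$. Then $\|f\|_k=1$, $L=O(1/h)$ and $\gamma_T\le\frac12\ln(1+T)$.

Until $[0,h]$ is queried, the posterior mean vanishes, so every proposal in $D$ is accepted. The chain can then end in $[0,h]$ only if all $N$ proposals leave $D$ or one of them lands in $[0,h]$. This has probability at most $\theta+NCh=2\theta$.

For $T=\lfloor1/(4\theta)\rfloor$ we conclude that $R_T=T$ with probability at least $1/2$. Both $\gamma_T$ and $\ln n_T$ are $O(N)$. With $\delta=1/4$ and $e^{o(N)}$ in place of $\rho^{-1/2}$, (3) would give $T\le e^{o(N)}\sqrt T$. This fails for large $N$, because $T$ grows exponentially in $N$. □

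**Proof of Theorem 2.** *The instance.* For $j\ge1$, put $h_j=2^{-5^j}$ and $\phi_j(x)=2^{-j}h_j\,\psi(x/h_j)$. Define
$$k(x,x')=\sum_j\phi_j(x)\phi_j(x'),\qquad f=\sum_j2^{-j}\phi_j,\qquad T_j=h_{j+1}^{-3}=h_j^{-15}.$$
Both $k(x,x)$ and $\|f\|_k^2$ are at most $\sum_j4^{-j}<1$. Also $L<\infty$, since $\|\nabla\phi_j\|_\infty\le2^{-j}\|\nabla\psi\|_\infty$. Adding the $j$th rank-one term of $K_T$ multiplies $\det(I+K_T/\lambda)$ by at most $1+T4^{-j}$. Hence
$$2\gamma_T\le\sum_j\ln(1+T4^{-j})=O(\ln^2T).$$

*Two regions.* Fix $j$, and let $A=[0,h_{j+1}]^4$ and $F=[0,h_j/2]^4\setminus A$. A midpoint grid with $m$ cells per side has $\lfloor mh+\frac12\rfloor^4$ points in $[0,h]^4$. So for either state space, $\nu([0,h]^4)$ is zero or lies between $(2h/3)^4$ and $(2h)^4$. If the grid misses $A$, then $A$ cannot be queried in that round. Otherwise
$$\nu(A)\le16h_j^{20},\qquad \nu(F)\ge h_j^4/81-16h_j^{20}\ge h_j^4/100 .$$

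*One round.* Until $A$ is queried, the posterior mean is a linear combination of $\phi_1,\dots,\phi_j$. It is therefore constant on $A\cup F$, and every proposal from $A$ to $F$ is accepted. The conditional probabilities $a_i=\mathbb P(X_i\in A)$ satisfy
$$a_{i+1}\le(1-c\,\nu(F))\,a_i+C\nu(A).$$
Iterating gives
$$a_N\le a_0\exp(-cNh_j^4/100)+b,\qquad b=1600\,(C/c)\,h_j^{16}.$$
In case (a), $a_N$ does not depend on $N$, so it is at most $b$. In case (b), $a_0=\nu(A)\le b$. In case (c), $N\ge h_j^{-5}$, so the exponential is at most $b$ for large $j$. In all three cases the query lies in $A$ with probability at most $2b$.

*The regret.* The probability that $A$ is queried by time $T_j$ is at most $2bT_j=O(h_j)$, which tends to zero. Every $\phi_i$ is maximal at the origin, and $\phi_{j+1}$ vanishes outside $A$. Each query outside $A$ thus has regret at least $4^{-j-1}h_{j+1}$. Since $\ln T_j=3\cdot5^{j+1}\ln2\ge4^{j+1}$, with probability tending to one,
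$$R_{T_j}\ge4^{-j-1}\,T_j^{2/3}\ge T_j^{2/3}/\ln T_j .\qquad\square$$
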